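# On Quadratic Smoothness of Conditional Expectation Functionals: Counterexamples and a Short Proof under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the functional $\Gamma(\lambda)=\mathbf E[Z\varphi(\mathbf E[Y|\lambda(X)])]$ on a class $\Lambda$ of real maps. Theorem 1 of Song (2012) asserts that, under two regularity assumptions, $\Gamma$ has a uniform modulus of continuity with order 2. This paper shows that the theorem is false as stated: under its assumptions, $\Gamma$ can be discontinuous. The conclusion is then proved, by a short argument without discretization, under corrected conditions. Besides boundedness and smoothness of $\varphi$, these ask that the regressions on each index be Lipschitz and that their residuals have small averages over certain thin strips. A quadratic bound is also proved at any index of which $\mathbf E[Y|X]$ and $\mathbf E[Z|X]$ are bounded Lipschitz functions.

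*Keywords and Phrases:* Conditional Expectation Functionals, Modulus of Continuity, Counterexample, Index Sufficiency

*AMS Classifications:* 60, 62

## 1 Introduction

Suppose that a random vector $X\in\mathbf R^d$ and integrable random variables $Y$ and $Z$ are defined on a common probability space. Given $\varphi:\mathbf R\to\mathbf R$, associate with each Borel map $\lambda:\mathbf R^d\to\mathbf R$, called an *index*, the number

$$\Gamma(\lambda)\equiv\mathbf E\big[Z\,\varphi(\mathbf E[Y|\lambda(X)])\big].$$

Let $\Lambda$ be a class of indices, and write $\|\cdot\|_\infty$ for the supremum norm on $\mathbf R^d$. Song (2012) studied the following property.

**Definition 1:** The functional $\Gamma$ has a *uniform modulus of continuity with order $\alpha$* if, for some $C,\varepsilon>0$, the bound $|\Gamma(\lambda_1)-\Gamma(\lambda_2)|\le C\|\lambda_1-\lambda_2\|_\infty^\alpha$ holds whenever $\lambda_1,\lambda_2\in\Lambda$ and $\|\lambda_1-\lambda_2\|_\infty\le\varepsilon$.

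Song's Theorem 1 asserts this property with $\alpha=2$ under Assumptions 1–2 below, and Song (2013) applies it to semiparametric inference. The argument discretizes both indices and compares the resulting partitions. I know of no other proof and of no published correction.

Conditional expectations are known to be unstable under general perturbations of the conditioning variable. See Bryc and Smoleński (1992), Yüksel and Linder (2012), and the review in Domanovitz and Khina (2025). In regular settings, Hahn and Ridder (2013) and Mammen, Rothe and Schienle (2016) compute the first-order effect of such a perturbation. It involves the difference between the regression on $X$ and the regression on the index.

This paper first shows that **Song's theorem is false as stated**, so that it has no proof at full strength. Under Assumptions 1–2, $\Gamma$ can be discontinuous (Example 1), and every order $\alpha>1$ can fail even for linear indices (Example 2). The principal error is an inequality asserted in Song's Lemma 1.

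The paper then proves the same conclusion under corrected conditions, which bound the slopes of the regressions on each index and the averages of their residuals over thin strips (Theorem 1). The proof consists of a Taylor expansion and an application of Fubini's theorem. It recovers Song's conclusion when his inequality is added as a hypothesis, $X$ has no discrete component, and $\varphi$ has two bounded derivatives on an interval containing the values of $\mathbf E[Y|X]$ (Corollary 1). The same expansion gives a quadratic bound at any index of which $\mathbf E[Y|X]$ and $\mathbf E[Z|X]$ are bounded Lipschitz functions (Theorem 2).

## 2 Main Results

Throughout, $W$ stands for either $Y$ or $Z$. We write $d(\cdot,\cdot)$ for the Hausdorff distance, $\|\cdot\|_2$ for the $L^2(P)$ norm, and $\mathrm{Lip}(h)$ for the Lipschitz constant of $h$.

The vector $X=(X_1,X_2)$ has a continuous part $X_1$ and a discrete part $X_2$, which takes the values $x_1,\dots,x_M$ with probabilities $\pi_1,\dots,\pi_M>0$. When $M=1$ we omit $X_2$; footnote 6 of Song (2013) expressly allows this case. Let $S_m$ be the support of $X$ given $X_2=x_m$. (Song uses the support of $X1\{X_2=x_m\}$, which also contains the origin when $M>1$. The refutation below has $M=1$, where the two sets agree.)

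Song's assumptions are as follows.

**Assumption 1:** (i) For some $c<\infty$, every $\lambda(X)$ with $\lambda\in\Lambda$ lies in $[0,1]$ almost surely and has a density bounded by $c$.
(ii) $|\mathbf E[W|X]|\le1$.

**Assumption 2:** (i) The map $x\mapsto\mathbf E[W|X=x]$ is Lipschitz on each $S_m$.
(ii) There is a constant $C_2$ such that

$$d\big(\lambda^{-1}(B_1)\cap S_m,\ \lambda^{-1}(B_2)\cap S_m\big)\le C_2\,d(B_1,B_2)$$

for all $m$, all $\lambda\in\Lambda$, and all bounded intervals $B_1\subset B_2$ with $\lambda^{-1}(B_1)\cap S_m\neq\varnothing$.
(iii) The map $\varphi$ has two derivatives in the interior of the support of $\mathbf E[Y|X]$, and they are bounded on that support.

### Counterexamples

We check Assumption 2(ii) through the following sufficient condition: $\lambda(S_m)\subset[0,1]$, and for every $x\in S_m$ and $t\in[0,1]$ there is $x'\in S_m$ with

$$\lambda(x')=t\quad\text{and}\quad\|x-x'\|\le C_2|\lambda(x)-t|.\tag{1}$$

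This suffices because, if an interval $B_1$ meets $[0,1]$, each point of $[0,1]$ is as close to $B_1\cap[0,1]$ as it is to $B_1$. In the examples, indices are specified on a rectangle and extended to $\mathbf R^2$ by composition with the nearest-point projection.

**Example 1 (discontinuity):** Let $X=(U,V)$ be uniform on $[0,1]\times[-1,1]$, let $Y=Z=V$, and let $\varphi(y)=y$. Assumptions 1(ii), 2(i) and 2(iii) clearly hold.

Take a smooth $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$ and $|\psi'|\le1/2$. For $|v|\le1$, the map $t\mapsto t+v\psi(t)$ is a bijection of $[0,1]$ with slope in $[1/2,3/2]$. Define $\lambda_\psi(u,v)$ to be the solution $t$ of

$$u=t+v\psi(t).$$

Moving $u$ while keeping $v$ fixed gives (1) with $C_2=3/2$.

Put $T=\lambda_\psi(X)$. Since $P\{T\le t|V=v\}=t+v\psi(t)$, the conditional density of $T$ is $1+v\psi'(t)$. As $\mathbf EV=0$, the variable $T$ is uniform on $[0,1]$. Hence the class of all $\lambda_\psi$ satisfies Assumptions 1–2. Bayes' formula gives $\mathbf E[V|T]=\mathbf E[V^2]\psi'(T)$, and therefore

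$$\Gamma(\lambda_\psi)=(\mathbf E[V^2])^2\int_0^1\psi'(t)^2\,dt,\qquad\text{whereas}\qquad\|\lambda_\psi-\lambda_0\|_\infty=\max|\psi|.\tag{2}$$

Now take $\psi_n(t)=\sin(2\pi nt)/(4\pi n)$. Then $\|\lambda_{\psi_n}-\lambda_0\|_\infty\to0$, but

$$\Gamma(\lambda_{\psi_n})=1/72\ \text{ for all }n\ge1,\qquad\Gamma(\lambda_0)=0.$$

Thus $\Gamma$ is discontinuous at $\lambda_0$. ■

Yüksel and Linder (2012, Section 3.2) use oscillating conditional densities in a similar way. Example 1 shows that Assumptions 1–2 do not exclude such oscillations. Excluding them would still not rescue the theorem.

**Example 2 (linear indices):** Let $X=(U,V)$ be uniform on $[0,1]^2$, let $Y=Z=U-V$ and $\varphi(y)=y$, and take

$$\lambda_\theta(u,v)=(1-\theta)u+\theta v,\qquad\theta\in[1/3,1/2].$$

The density of $\lambda_\theta(X)$ is at most 2. Moving $x$ straight toward $(0,0)$ or $(1,1)$ gives (1) with $C_2=3$. The other parts of Assumptions 1–2 are immediate.

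Here $\Gamma(\lambda_\theta)=\|\mathbf E[U-V|\lambda_\theta(X)]\|_2^2$. This is zero at $\theta=1/2$ by symmetry. It is positive at $\theta=1/3$, because $\mathbf E[(U-V)\lambda_\theta(X)]=(1-2\theta)/12$. Since $\|\lambda_\theta-\lambda_{\theta'}\|_\infty=|\theta-\theta'|$, a uniform modulus with any order $\alpha>1$ would force $\theta\mapsto\Gamma(\lambda_\theta)$ to have derivative zero everywhere. The map would then be constant, which it is not. ■

For a Gaussian computation in the same spirit, see Arandjelović and Cheridito (2026, Remark 2.3).

Two steps of the original argument fail. First, Song's Lemma 1 claims that Assumption 2(i) yields a constant $K$ with

$$\big|\mathbf E[W|X\in D_1]-\mathbf E[W|X\in D_2]\big|\le K\,d(D_1,D_2)\tag{3}$$

for all compact $D_1\subset D_2\subset S_m$ of positive probability. Take $W=X$ uniform on $[0,1]$, $D_2=[0,1]$, and $D_1=[0,1/2]\cup\{k/n:0\le k\le n\}$. The left side is $1/4$, while $d(D_1,D_2)\le1/n$. The proof of that lemma interchanges an infimum and a supremum that do not commute.

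Second, Song's Lemma 2 conditions on $X_2$ on only one side of its inequality. To see the effect, let $V=X_2$ in Example 1 take the values $\pm1$ with equal probabilities, independently of $U$. Assumptions 1–2 are verified as before, and now (3) holds with $K=0$. Yet (2) gives $\Gamma(\lambda_{\psi_n})=1/8$ and $\Gamma(\lambda_0)=0$.

### The corrected theorem

Let $I$ be the smallest closed interval containing the support of $\mathbf E[Y|X]$. The variable $\mathbf E[Y|\lambda(X)]$ lies in $I$ but need not lie in that support, so we impose the smoothness of $\varphi$ on all of $I$.

**Assumption 3:** The map $\varphi$ is twice differentiable on $I$, with $|\varphi'|\le\bar\varphi_1$ and $|\varphi''|\le\bar\varphi_2$ there.

For a pair of indices $\lambda_1,\lambda_2$, write

$$T_i\equiv\lambda_i(X),\qquad\eta\equiv\|\lambda_1-\lambda_2\|_\infty,\qquad A_s\equiv\{T_1\le s+\eta,\ T_2>s\}.$$

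The event $A_s$ is contained in the thin strip $\{s-\eta<T_1\le s+\eta\}$. The next assumption replaces Assumption 2(i)(ii).

**Assumption 4:** There is a constant $L$ such that, for all $\lambda_1,\lambda_2\in\Lambda$ with $\eta<\infty$:
(i) $\mathbf E[W|T_1]$ is an $L$-Lipschitz function of $T_1$;
(ii) for every $s$ with $P\{T_1>s+\eta\}>0$,

$$\big|\mathbf E\big[(W-\mathbf E[W|T_1])1_{A_s}\big]\big|\le L\eta\,P(A_s).$$

When $M=1$, this assumption follows from Assumption 2(ii) and the inequality (3) on which Song's argument rests. Moreover, (3) is needed only for sets of the type appearing in his Lemma A1:

$$D_2=S_m\cap\lambda_1^{-1}(B),\qquad D_1=D_2\cap\lambda_2^{-1}(J),\qquad P\{X\in D_1\}>0,\tag{4}$$

where $\lambda_1,\lambda_2\in\Lambda$, $B$ is a bounded interval, and $J$ is an interval.

**Lemma 1:** *Suppose that $M=1$, that Assumptions 1 and 2(ii) hold, and that (3) holds for the sets (4). Then Assumption 4 holds with $L=6KC_2$.*

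The proof is in the appendix. Lemma 1 serves only for the comparison with Song's conditions in Corollary 1.

From here on, replace $Y$ and $Z$ by $\mathbf E[Y|X]$ and $\mathbf E[Z|X]$. This changes neither $\Gamma$ nor any assumption, and under Assumption 1(ii) it gives $|Y|,|Z|\le1$.

The next lemma bounds an increment of $\Gamma$ by four terms of the same form: the expectation of a residual from one index times a function of the other index. The idea of combining a Taylor expansion with orthogonality comes from Song's Lemma 2. Here the two $\sigma$-fields need not be nested.

**Lemma 2:** *Suppose that Assumptions 1(ii) and 3 hold. For any indices $\lambda_1,\lambda_2$, put $y_i=\mathbf E[Y|T_i]$ and $z_1=\mathbf E[Z|T_1]$. Then*

$$\begin{aligned}|\Gamma(\lambda_2)-\Gamma(\lambda_1)|\le{}&\big|\mathbf E[(Z-z_1)\varphi(y_2)]\big|+\big|\mathbf E[(Y-y_2)z_1\varphi'(y_1)]\big|\\&+\frac{\bar\varphi_2}{2}\Big(\mathbf E[(Y-y_1)y_2]+\mathbf E[(Y-y_2)y_1]\Big).\end{aligned}$$

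**Proof:** Since $\Gamma(\lambda_1)=\mathbf E[z_1\varphi(y_1)]$, Taylor's formula gives

$$\Gamma(\lambda_2)-\Gamma(\lambda_1)=\mathbf E[(Z-z_1)\varphi(y_2)]+\mathbf E[z_1\varphi'(y_1)(y_2-y_1)]+R,$$

where $|R|\le(\bar\varphi_2/2)\mathbf E[(y_2-y_1)^2]$. In the second term, $y_2-y_1$ can be replaced by $y_2-Y$, because $z_1\varphi'(y_1)$ is a function of $T_1$. In the same way,

$$\mathbf E[(y_2-y_1)^2]=\mathbf E[(y_2-y_1)y_2]+\mathbf E[(y_1-y_2)y_1]=\mathbf E[(Y-y_1)y_2]+\mathbf E[(Y-y_2)y_1].\quad■$$

Whenever the regressions of $Y$ and $Z$ on an index are given by $L$-Lipschitz functions $g_Y$ and $g_Z$, we truncate these to take values in $I$ and $[-1,1]$, respectively. Then

$$\mathrm{Lip}(\varphi\circ g_Y)\le\bar\varphi_1L,\qquad\mathrm{Lip}\big(g_Z\cdot(\varphi'\circ g_Y)\big)\le(\bar\varphi_1+\bar\varphi_2)L.\tag{5}$$

**Theorem 1:** *Suppose that Assumptions 1, 3 and 4 hold. Then $\Gamma$ has a uniform modulus of continuity with order 2. Specifically, for all $\lambda_1,\lambda_2\in\Lambda$ at finite distance,*

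$$|\Gamma(\lambda_1)-\Gamma(\lambda_2)|\le4L(L+2c)(\bar\varphi_1+\bar\varphi_2)\,\|\lambda_1-\lambda_2\|_\infty^2.$$

**Proof:** Let $e=W-\mathbf E[W|T_1]$ and let $h$ be Lipschitz, so that

$$h(T_2)=h(0)+\int_0^1h'(s)1\{T_2>s\}\,ds.$$

The event $\{T_2>s\}$ is the disjoint union of $A_s$ and $\{T_1>s+\eta\}$, and $e$ is orthogonal to bounded functions of $T_1$. Hence Fubini's theorem gives

$$\mathbf E[e\,h(T_2)]=\int_0^1h'(s)\,\mathbf E[e1_{A_s}]\,ds.$$

Let $\tau$ be the essential supremum of $T_1$. For $s<\tau-\eta$, use Assumption 4(ii) together with

$$\int_{\mathbf R}P(A_s)\,ds=\mathbf E[T_2-T_1+\eta]\le2\eta.$$

For $s\ge\tau-\eta$, use $|\mathbf E[e1_{A_s}]|\le2P\{T_1>s-\eta\}\le2c(\tau+\eta-s)^+$, whose integral over this range is $4c\eta^2$. Thus

$$|\mathbf E[e\,h(T_2)]|\le(2L+4c)\,\mathrm{Lip}(h)\,\eta^2.$$

The same bound holds with the two indices interchanged, so it applies to all four terms in Lemma 2. By Assumption 4(i) and (5), their Lipschitz constants, weighted as in that lemma, sum to at most $2L(\bar\varphi_1+\bar\varphi_2)$. ■

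The following corollary is Song's statement with both errors repaired: (3) becomes a hypothesis, and $X_2$ is kept in the conditioning.

**Corollary 1:** *Suppose that Assumptions 1, 2(ii) and 3 hold, and that (3) holds for the sets (4) for every $m$. Then*

$$\Gamma^*(\lambda)\equiv\mathbf E\big[Z\varphi(\mathbf E[Y|\lambda(X),X_2])\big]$$

*has a uniform modulus of continuity with order 2. When $M=1$, $\Gamma^*=\Gamma$.*

**Proof:** We have $\Gamma^*=\sum_m\pi_m\Gamma_m$, where $\Gamma_m$ is $\Gamma$ computed under $P(\cdot|X_2=x_m)$. Under this measure, $X$ has support $S_m$ and $\lambda(X)$ has density at most $c/\pi_m$. Apply Lemma 1 and Theorem 1 to each $\Gamma_m$. ■

Assumption 4 is restrictive, as any sufficient condition must be. By the argument in Example 2, a uniform modulus with order 2 forces $\Gamma$ to be constant along every Lipschitz path in $\Lambda$.

Applications usually need a quadratic bound only at the true index. Such a bound holds under index sufficiency, a condition familiar from the work on generated regressors cited above, with no regularity of the perturbed index. Song's expansion for nested $\sigma$-fields, applied to $\sigma(\lambda(X))\subset\sigma(X)$, would also yield it.

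**Theorem 2:** *Suppose that Assumptions 1(ii) and 3 hold, and that $\mathbf E[W|X]=g_W(\lambda_0(X))$ for $W\in\{Y,Z\}$, where $\lambda_0$ is an index and $g_Y,g_Z$ are $L$-Lipschitz on $\mathbf R$. Then, for every index $\lambda$ with $\delta\equiv\|\lambda(X)-\lambda_0(X)\|_2<\infty$,*

$$|\Gamma(\lambda)-\Gamma(\lambda_0)|\le\big(\bar\varphi_1+\tfrac32\bar\varphi_2\big)L^2\delta^2.$$

**Proof:** Apply Lemma 2 with $\lambda_1=\lambda_0$ and $\lambda_2=\lambda$. Since $Y=y_1$ and $Z=z_1$, the first and third terms vanish. By the least squares property of conditional expectation, $\|Y-y_2\|_2\le\|g_Y(T_1)-g_Y(T_2)\|_2\le L\delta$. Hence, for bounded Lipschitz $h$,

$$\big|\mathbf E[(Y-y_2)h(T_1)]\big|=\big|\mathbf E[(Y-y_2)(h(T_1)-h(T_2))]\big|\le L\,\mathrm{Lip}(h)\,\delta^2.$$

Apply this with $h=g_Z\cdot(\varphi'\circ g_Y)$ and with $h=g_Y$, and use (5). ■

Index sufficiency cannot simply be dropped from Theorem 2. Let $Z=Y$ and $\varphi(y)=y$, and suppose that $\mu(X)=\mathbf E[Y|X]$, with $|\mu|\le1$, is not a function of $\lambda_0(X)$. Following the discrete case in Bryc and Smoleński (1992), put $\lambda_n=(\lfloor n\lambda_0\rfloor+(1+\mu)/3)/n$. Then $\|\lambda_n-\lambda_0\|_\infty\le1/n$. But $\lambda_n(X)$ determines $\mu(X)$, so $\Gamma(\lambda_n)=\mathbf E[\mu(X)^2]>\Gamma(\lambda_0)$ for all $n$.

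The last example shows that Assumption 4 can hold for a nonconstant $\Gamma$, and that the order 2 is best possible in both theorems.

**Example 3:** Keep the uniform $X$ and the map $\varphi$ of Example 1, but take $Y=Z=U$. Let $\Lambda$ consist of the indices $\lambda^a\equiv\lambda_\psi$ with $\psi(t)=at(1-t)$ and $a\in\{0,\frac12,\frac14,\frac18,\dots\}$. For $T=\lambda^a(X)$,

$$\mathbf E[U|T]=T+\psi(T)\psi'(T)/3,\qquad U-\mathbf E[U|T]=\psi(T)(V-\mathbf E[V|T]).$$

The regression is 2-Lipschitz, and the residual is at most $a/2$ in absolute value. For $b\neq a$, evaluation at $(u,v)=(\frac12+\frac b4,1)$ gives $\|\lambda^a-\lambda^b\|_\infty\ge|a-b|/6\ge a/12$. So Assumption 4 holds with $L=6$; for equal indices, $A_s$ is empty. Theorem 2 also applies, at $\lambda^0(X)=U$.

Since $\mathrm{Var}(V|T)=1/3-\psi'(T)^2/9\ge1/4$, we obtain

$$\Gamma(\lambda^0)-\Gamma(\lambda^a)=\mathbf E\big[\psi(T)^2\,\mathrm{Var}(V|T)\big]\ge a^2/120,$$

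while $\|\lambda^a-\lambda^0\|_\infty=a/4$. ■

## 3 Appendix: Proof of Lemma 1

Put $L_0=KC_2$.

*Assumption 4(i).* Take $\lambda_2=\lambda_1$ in (4). By (3) and Assumption 2(ii),

$$\big|\mathbf E[W|T_1\in J]-\mathbf E[W|T_1\in B]\big|\le L_0\,d(J,B)\tag{6}$$

for bounded intervals $J\subset B$ with $P\{T_1\in J\}>0$. Write $\mathbf E[W|T_1]=g(T_1)$. By Lebesgue's differentiation theorem, $\mathbf E[W\mid|T_1-t|\le r]\to g(t)$ as $r\downarrow0$, for all $t$ in a set $G$ with $P\{T_1\in G\}=1$.

For $t<t'$ in $G$, apply (6) with $B=[t-r,t'+r]$, first to $J=[t-r,t+r]$ and then to $J=[t'-r,t'+r]$. Letting $r\downarrow0$ gives $|g(t)-g(t')|\le2L_0(t'-t)$. Extend $g$ from $G$ to a $2L_0$-Lipschitz function on $\mathbf R$.

*Assumption 4(ii).* Fix $s$ with $P\{T_1>s+\eta\}>0$. We may assume that $P(A_s)>0$. Let $F=\{s-\eta<T_1\le s+\eta\}$ and $N_b=\{s+\eta<T_1\le b\}$. Since $T_1$ has no atoms, $b$ can be chosen to make $P(N_b)$ positive and arbitrarily small.

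Take $B=(s-\eta,b]$ and $J=(s,\infty)$ in (4). Then $D_1$ contains the nonempty set $S_1\cap\lambda_1^{-1}((s+\eta,b])$, so $d(D_1,D_2)\le2C_2\eta$ by Assumption 2(ii). Up to null sets, $\{X\in D_1\}=A_s\cup N_b$ and $\{X\in D_2\}=F\cup N_b$. Applying (3) and letting $P(N_b)\downarrow0$ gives

$$\big|\mathbf E[W|A_s]-\mathbf E[W|F]\big|\le2L_0\eta.$$

Now $\mathbf E[W|F]=\mathbf E[g(T_1)|F]$, the variable $g(T_1)$ varies by at most $4L_0\eta$ on $F$, and $A_s\subset F$. Hence $|\mathbf E[W-g(T_1)|A_s]|\le6L_0\eta$. Multiplying by $P(A_s)$ completes the proof. ■
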